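# Optimal pseudo-variances for quasi-maximum likelihood estimation of time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which pseudo-variance makes the restricted pseudo-variance quasi-maximum likelihood estimator of Armillotta and Gorgi (2024) most efficient. In general it is not the true conditional variance. In a regular Markov model, consider pseudo-variances that use $N$ additional lags and have relative error at most $\epsilon\to0$. If $N\epsilon^2\to0$, no valid restriction improves in the limit on the efficiency bound for models that specify two conditional moments. If $N\epsilon^2\to\infty$ and the variance identifies the parameter, an explicit score-driven pseudo-variance brings the Gaussian estimator to the Cramér–Rao bound of the non-Gaussian model. For pseudo-variances that approach the true variance smoothly, we obtain the exact constant in this trade-off. We also give a recursive pseudo-variance that reproduces the maximum likelihood estimator, or any other smooth M-estimator, up to $O_p(1/T)$. The results are applied to integer-valued and beta autoregressions. In the latter, the gain from misspecifying the variance is unbounded.

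*Keywords:* Cramér–Rao bound, misspecification, quasi-maximum likelihood, score-driven models.

*JEL codes:* C13, C22, C52.

## 1 Introduction

Many time series models are built around a parametric conditional mean. Examples are INteger-valued AutoRegressive (INAR) models for counts (Al-Osh and Alzaid, 1987) and beta autoregressions for proportions (Rocha and Cribari-Neto, 2009). Their parameters are often estimated by a Quasi-Maximum Likelihood Estimator (QMLE), which remains consistent under a false working distribution (Wedderburn, 1974; Gouriéroux et al., 1984). The precision of a QMLE depends on its working variance, and the usual advice is to choose it as close as possible to the true one.

This advice has a firm basis when only the mean is modeled, since the true variance gives the optimal weights for least squares (Aknouche and Francq, 2023). When the variance also depends on the mean parameters, optimal quadratic estimating functions do better (Crowder, 1987; Godambe and Thompson, 1989; see also Francq and Zakoïan, 2023). Wefelmeyer (1996) derives the efficiency bound for Markov chains with parametric conditional mean and variance, and constructs estimators that attain it. We call it the two-moment bound. It generally falls short of the Maximum Likelihood Estimator (MLE). González-Rivera and Drost (1999) quantify the loss of the Gaussian QMLE, and the standard way to reduce that loss is to use a non-Gaussian working density (Gallant and Long, 1997; Qi et al., 2010).

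Armillotta and Gorgi (2024) introduce Pseudo-Variance QMLEs (PVQMLEs). These maximize a Gaussian quasi-likelihood whose variance may be misspecified. The restricted PVQMLE ties the variance parameters to the mean parameters, and the restriction has to hold only for the pseudo-true variance parameter. They show that the true variance is optimal for the unrestricted estimator. For the restricted estimator, their efficiency comparisons all use the true variance. This leaves open which pseudo-variance is best, and how efficient the estimator can be.

In this paper, we show that the only bound is the Cramér–Rao bound. It can be approached by pseudo-variances that stay arbitrarily close to the true variance at every date, provided that the error is persistent. With relative error $\epsilon$, the number of lags needed to pass the two-moment bound is of order $\epsilon^{-2}$ (Theorems 1 and 2). Among smooth approximations to the true variance, our construction is optimal including the constant (Theorem 3). Except in special models, finitely many lags never give exact efficiency (Proposition 2), but a first-order recursion does (Theorem 4).

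Several ingredients are borrowed. Our restriction function is the binding function of indirect inference (Gouriéroux et al., 1993). Moving a parameter by past scores is the idea of Creal et al. (2013). The correction acts like Le Cam's one-step estimator spread over time, and it recalls the averaging of Polyak and Juditsky (1992). The proofs use the martingale approximations of Gordin (1969) and Hannan (1973). To our knowledge, the resulting efficiency statements are new. Our efficient pseudo-variances involve the true likelihood, so they describe the limits of the method and are not a cheaper way to compute the MLE.

Section 2 presents the estimators and two examples. Section 3 states the assumptions and the limit distribution. Section 4 contains the efficiency results, Section 5 draws a consequence for testing, and Section 6 concludes. All proofs are in Appendix A.

## 2 Specification and estimation

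### 2.1 PVQML estimators

Let $\{Y_t\}_{t\in\mathbb Z}$ be a stationary real-valued Markov chain with natural filtration $\mathcal F_t$. It has stationary law $\pi_\psi$ and transition density $f_\psi(y|x)>0$ with respect to a $\sigma$-finite measure. The parameter set $\Psi\subset\mathbb R^p$ is compact and convex. The model is defined on a compact convex set $\Psi^+$ that contains $\Psi$ in its interior. We write $\lambda_t(\psi)$ and $\nu_t(\psi)$ for the conditional mean and variance, and $e_t(\psi)=Y_t-\lambda_t(\psi)$.

Expectations, $L^q$ norms $\|\cdot\|_q$ and functions without an argument are evaluated at the true value $\psi_0$. The symbol $\partial$ denotes differentiation in the parameter, $|\cdot|$ is the Euclidean norm, and $\succeq$ is the positive semi-definite order.

Given a pseudo-variance $\nu_t^*(\gamma)$, with $\gamma=(\gamma_1',\gamma_2')'$ in a compact convex set $\Gamma$, put $\theta=(\psi',\gamma')'$ and
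$$
l_t(\theta)=-\frac12\log\nu_t^*(\gamma)-\frac{e_t^2(\psi)}{2\nu_t^*(\gamma)}.
$$
The restricted PVQMLE $\hat\psi_R$ is obtained by maximizing $\sum_{t=1}^Tl_t(\theta)$ subject to $\gamma_1=g(\psi)$. Either block of $\gamma$ may be empty. The specification is *fully restricted* if $\gamma_2$ is empty. We take the finitely many presample values needed as observed.

**Definition 1.** A specification $(\nu^*,g)$ is *valid with memory $N$* if the following conditions hold.

1. $\nu_t^*(\gamma)$ is a positive function of $Y_{t-1},\dots,Y_{t-1-N}$ and is twice continuously differentiable in $\gamma$. The function $l_t(\theta)$ and its first two derivatives are bounded on $\Psi\times\Gamma$ by a variable whose fourth moment is bounded over $\psi_0\in\Psi$.
2. For every $\psi_0\in\Psi$, the function $\mathrm El_t(\psi_0,\cdot)$ has a unique maximizer $\gamma^*=\gamma^*(\psi_0)$, which is interior to $\Gamma$. At $\theta_0=(\psi_0',\gamma^{*\prime})'$, the matrix $\mathcal H=-\mathrm E\,\partial^2l_t(\theta_0)$ is positive definite.
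3. $g(\psi)=\gamma_1^*(\psi)$ for every $\psi\in\Psi$.

It has *accuracy $\epsilon$* at $\psi_0$ if $|\nu_t^*(\gamma^*)/\nu_t-1|\le\epsilon$ a.s.

Condition 3 is assumption A12 of Armillotta and Gorgi (2024), required throughout the model. In particular, the specification cannot depend on the unknown $\psi_0$.

### 2.2 Scores and information matrices

Let $u_t=\partial\log f_\psi(Y_t|Y_{t-1})$ be the true score and $J=\mathrm Eu_tu_t'$ the Fisher information. Let $u_t^{(2)}$ be the linear projection of $u_t$ on $(e_t,e_t^2-\nu_t)$, conditionally on $Y_{t-1}$, and set $J_2=\mathrm Eu_t^{(2)}u_t^{(2)\prime}$. The Cramér–Rao bound is $J^{-1}$ and the two-moment bound is $J_2^{-1}$. They coincide only if $u_t$ is quadratic in $Y_t$.

With $w_t=\partial\log\nu_t$, the Gaussian score based on the true variance is
$$
s_t=s_t^\lambda+s_t^\nu,\qquad s_t^\lambda=\frac{e_t}{\nu_t}\,\partial\lambda_t,\qquad s_t^\nu=\frac12\Big(\frac{e_t^2}{\nu_t}-1\Big)w_t .
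$$
Define
$$
W=\mathrm E\frac{\partial\lambda_t\,\partial\lambda_t'}{\nu_t},\qquad V=\frac12\mathrm Ew_tw_t',\qquad H=W+V,\qquad \Sigma_0=H^{-1}\mathrm E(s_ts_t')H^{-1}.
$$
Thus $\Sigma_0$ is the asymptotic covariance of the fully restricted PVQMLE that uses the true variance.

### 2.3 Examples

**Example 1 (Poisson INAR model).** Given $Y_{t-1}$, let $Y_t$ be the sum of independent Binomial$(Y_{t-1},a)$ and Poisson$(\omega)$ variables. Here $\psi=(\omega,a)'$, $\Psi^+\subset(0,\infty)\times(0,1)$, $\lambda_t=\omega+aY_{t-1}$ and $\nu_t=\omega+a(1-a)Y_{t-1}$.

**Example 2 (double-bounded autoregression).** Given $Y_{t-1}$, let $Y_t$ be beta distributed with mean $\lambda_t=\omega+aY_{t-1}$ and known precision $\phi>0$. Here $\nu_t=\lambda_t(1-\lambda_t)/(1+\phi)$ and $\Psi^+\subset\{\omega>0,\ a>0,\ \omega+a<1\}$.

## 3 Asymptotic theory

The following assumptions refer to all parameter values in $\Psi^+$, with constants that do not depend on them.

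**A1** There is $\rho<1$ such that $\mathrm{Var}\{\mathrm E[h(Y_t)|Y_{t-1}]\}\le\rho^2\,\mathrm{Var}\,h(Y_t)$ for every square-integrable $h$. There are a probability measure $\pi_*$ and a constant $C$ with $\pi_*\le C\pi_\psi$.

**A2** The functions $\log f_\psi(Y_t|Y_{t-1})$, $e_t(\psi)$, $\nu_t(\psi)$ and $1/\nu_t(\psi)$ are three times continuously differentiable. They and these derivatives are bounded by a function $M(Y_{t-1},Y_t)$ with $\sup_\psi\mathrm E_\psi M^q<\infty$ for every $q$. Moreover, $\mathrm E(u_t|\mathcal F_{t-1})=0$.

**A3** $\lambda_t(\psi)=\lambda_t(\psi_0)$ a.s. only if $\psi=\psi_0$. The matrix $W$ is positive definite, and $W,V,J$ are twice continuously differentiable.

**A4** The conditional kurtosis minus the squared conditional skewness is at least $1+\kappa$, for some $\kappa>0$.

**A5** $\nu_t(\psi)=\nu_t(\psi_0)$ a.s. only if $\psi=\psi_0$. The matrix $V$ is positive definite, and $|w_t(\psi)|\le\bar w$ for a constant $\bar w$.

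Assumptions A1–A3 are mixing, smoothness and identification conditions. Assumption A4 keeps the conditional law away from two-point laws. Assumption A5 says that the variance identifies $\psi$. It is needed only for Theorems 2 and 3 and their corollaries.

Differentiating $\mathrm E_\psi s_t^\lambda(\psi)=\mathrm E_\psi s_t^\nu(\psi)=0$, as permitted by Lemma 2 in Appendix A.2, gives
$$
\mathrm Es_t^\lambda u_t'=W,\qquad \mathrm Es_t^\nu u_t'=V. \tag{1}
$$
The first identity also holds with $u_t^{(2)}$ in place of $u_t$, so $J_2$ and $J$ are positive definite.

For stationary square-integrable sequences that each depend on finitely many observations, define the long-run covariance and its seminorm,
$$
\langle F,G\rangle=\sum_{j\in\mathbb Z}\mathrm{Cov}(F_0,G_j),\qquad \|F\|_{\rm lr}=(\mathrm{tr}\langle F,F\rangle)^{1/2}.
$$
Let $\mathcal G$ be the Jacobian of $(\psi,\gamma_2)\mapsto(\psi,g(\psi),\gamma_2)$ at $\psi_0$, and put
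$$
\varphi_t=(I_p,0)(\mathcal G'\mathcal H\mathcal G)^{-1}\mathcal G'\,\partial l_t(\theta_0).
$$
In statements about limit distributions, $\psi_0$ is interior to $\Psi$ and the specification is held fixed as $T\to\infty$.

**Proposition 1.** *Under A1–A3, consider a valid specification. Then $g$ is continuously differentiable in the interior of $\Psi$, $\hat\psi_R\to\psi_0$ a.s., and*
$$
\sqrt T(\hat\psi_R-\psi_0)\xrightarrow{d}\mathcal N(0,\Sigma_R),\qquad \Sigma_R=\langle\varphi,\varphi\rangle .
$$
*Furthermore, $\langle\varphi,u\rangle=I_p$, and hence*
$$
\Sigma_R-J^{-1}=\langle\varphi-J^{-1}u,\ \varphi-J^{-1}u\rangle\succeq0. \tag{2}
$$

The first part is a version of Theorem 2 of Armillotta and Gorgi (2024), whose formula has $\mathrm E\varphi_t\varphi_t'$ in place of $\langle\varphi,\varphi\rangle$. The two agree under correct specification. Otherwise the score can be serially correlated and the long-run covariance is required, as in Domowitz and White (1982) and Norlyk (2026). This serial correlation is the source of the gains below.

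## 4 Efficiency of the restricted PVQMLE

### 4.1 A lower bound

We first show that an accurate pseudo-variance with short memory cannot go far beyond the two-moment bound. This holds for any number of free and restricted parameters.

**Theorem 1.** *Under A1–A4, consider a valid specification with memory $N$ and accuracy $\epsilon$ at $\psi_0$. Let $\Lambda^2$ be the largest eigenvalue of $J_2^{-1}J$, and set*
$$
\delta=\frac{\epsilon}{\sqrt\kappa}\Big(\sqrt N+\frac1{1-\rho}\Big).
$$
*If $\delta<1$, then*
$$
\Sigma_R\succeq\Big(\frac{1-\delta}{1+\Lambda\delta}\Big)^2J_2^{-1}.
$$

The case $\epsilon=0$ is the classical optimality of quadratic estimating functions.

### 4.2 A score-driven pseudo-variance

By (1), the residual of the Gaussian score after projection on the true score is $r_t=s_t-HJ^{-1}u_t$. It satisfies
$$
\mathrm Er_tu_t'=0,\qquad \mathrm Er_tr_t'=H(\Sigma_0-J^{-1})H. \tag{3}
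$$
Choose a compact convex $\Gamma$ with $\Psi\subset\operatorname{int}\Gamma$ and $\Gamma\subset\operatorname{int}\Psi^+$. For a constant $c\in\mathbb R$, define
$$
\xi_t(\gamma)=c\,V(\gamma)^{-1}r_t(\gamma),\qquad \bar\xi_t(\gamma)=\frac1N\sum_{j=1}^N\xi_{t-j}(\gamma).
$$
The pseudo-variance is the true variance function evaluated at a slightly displaced parameter:
$$
\nu_t^*(\gamma)=\nu_t\big(\gamma+\chi(\bar\xi_t(\gamma))\big),\qquad \chi(x)=\frac{x}{\sqrt{1+|x|^2/\eta^2}},\qquad \eta=\frac{\epsilon}{4\bar w}. \tag{4}
$$
Since $|\chi|\le\eta$, this is well defined for small $\epsilon$. We impose the full restriction $\gamma=\gamma^*(\psi)$.

**Theorem 2.** *Assume A1–A3 and A5, and fix $c$. There are $\epsilon_0>0$ and $C<\infty$ such that the following holds whenever $\epsilon\le\epsilon_0$ and $N\epsilon^2\ge C$. Specification (4) is valid with memory $N$ and has accuracy $\epsilon$ at every $\psi_0$. Uniformly in $\psi_0$,*
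$$
\big|\Sigma_R-J^{-1}-(1-c)^2(\Sigma_0-J^{-1})\big|\le\frac{C}{\sqrt{N\epsilon^2}} .
$$
*For $c=1$ we have the stronger bound*
$$
J^{-1}\preceq\Sigma_R\preceq J^{-1}+\frac{C}{N\epsilon^2}I_p .
$$

The mechanism is as follows. Under (4), the variance score has conditional mean close to $-V\bar\xi_t$, which is small at each date. However, a moving average has the same partial sums as the sequence it averages, apart from end effects. The sums of the quasi-score therefore behave like those of $s_t-cr_t$. For $c=1$ this is a fixed linear transformation of the true score.

Theorems 1 and 2 together locate the threshold.

**Corollary 1.** *Assume A1–A5, and let $\epsilon\to0$ with $N=N(\epsilon)$. If $N\epsilon^2\to0$, every sequence of valid specifications with memory $N$ and accuracy $\epsilon$ has $\Sigma_R\succeq(1-o(1))J_2^{-1}$. If $N\epsilon^2\to\infty$, some such sequence has $\Sigma_R\to J^{-1}$ uniformly in $\psi_0$.*

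There is no conflict with Wefelmeyer (1996). The restriction is valid in the parametric model, but need not be valid for every chain with the same two conditional moments.

The unrestricted estimator behaves differently. At accuracy $\epsilon<1$, its sandwich covariance lies between $W^{-1}$ and $\frac{1+\epsilon}{1-\epsilon}W^{-1}$ for any memory. For the restricted estimator, taking $|c|$ large shows that an arbitrarily accurate pseudo-variance can also be arbitrarily inefficient, whenever $\Sigma_0\ne J^{-1}$.

We next determine how much variance error a given change in efficiency requires. Let $d_t=\nu_t/\nu_t^*(\gamma^*)-1$, and measure the distance from the Cramér–Rao bound by
$$
\Delta(\Sigma)=\big[2\,\mathrm{tr}\{V^{-1}H(\Sigma-J^{-1})H\}\big]^{1/2}.
$$
For a fully restricted specification, put $v_t=\partial\log\nu_t^*(g(\psi))/\partial\psi$ at $\psi_0$. A sequence of such specifications with memory $N\to\infty$ *approaches the true variance smoothly* at $\psi_0$ if
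$$
\|d_t\|_6=O(N^{-1/2}),\qquad \|v_t-w_t\|_6\to0,\qquad \mathcal G'\mathcal H\mathcal G\to H .
$$

**Theorem 3.** *Assume A1–A3 and A5. Every sequence of valid specifications that approaches the true variance smoothly satisfies*
$$
|\Delta(\Sigma_R)-\Delta(\Sigma_0)|\le\sqrt N\,\|d_t\|_2+o(1). \tag{5}
$$
*If $c\le1$, $\epsilon\le\epsilon_0$ and $N\epsilon^2\to\infty$, then (4) is such a sequence, and both sides of (5) converge to $|c|\Delta(\Sigma_0)$.*

Within this class, the smallest mean squared relative error compatible with full efficiency is therefore
$$
\mathrm Ed_t^2=\frac{2\,\mathrm{tr}\{V^{-1}H(\Sigma_0-J^{-1})H\}+o(1)}{N}.
$$

### 4.3 Exact efficiency

With finite memory, the Cramér–Rao bound is usually not attained. Write $u_t=u(Y_{t-1},Y_t)$.

**Proposition 2.** *Assume A1–A4 and $\partial\lambda_t\ne0$ a.s. Suppose that a valid specification with finite memory has $\Sigma_R=J^{-1}$ at $\psi_0$. Then, for almost all $x,\tilde x$, the function $y\mapsto u(x,y)-u(\tilde x,y)$ agrees almost everywhere with a polynomial of degree at most two.*

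A recursive pseudo-variance removes this obstacle. The next result needs neither the Markov property nor a parametric distribution.

Let $\mathcal P$ be a set of stationary ergodic laws. Under each $P\in\mathcal P$, let the conditional mean be $\lambda_t(\psi_P)$, with $\psi_P\in\operatorname{int}\Psi$. Let $\hat\psi_M$ maximize $\sum_{t=1}^Tm_t(\psi)$ over $\Psi$, where $m_t$ is $\mathcal F_t$-measurable. Suppose that $m_t$ and $\lambda_t$ are time-invariant functions of finitely many observations and are twice continuously differentiable in $\psi$. Using multi-indices $\alpha$, define
$$
\|b\|_*=\sum_{|\alpha|\le2}\frac1{\alpha!}\sup_{\Psi}|\partial^\alpha b|,\qquad U_t=\|2m_t\|_*+\|e_t^2\|_* .
$$

**A6** There are $c_0,C_0>0$ such that, for all $P\in\mathcal P$ and $\psi\in\Psi$, we have $\mathrm E_PU_t<\infty$,
$$
\mathrm E_P[m_t(\psi_P)-m_t(\psi)]\ge c_0|\psi-\psi_P|^2,\qquad \mathrm E_P[\lambda_t(\psi)-\lambda_t(\psi_P)]^2\le C_0|\psi-\psi_P|^2 .
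$$

For $\Gamma=\Psi$ and a constant $K>\max\{0,\log(C_0/c_0)\}$, consider
$$
\log\nu_{t+1}^*(\gamma)=K+2U_t-2m_t(\gamma)-\frac{e_t^2(\gamma)}{\nu_t^*(\gamma)} . \tag{6}
$$

**Theorem 4.** *Under A6, recursion (6) has a unique stationary solution with $\|1/\nu_t^*\|_*\le1$. This solution is $\mathcal F_{t-1}$-measurable and has the following properties under every $P\in\mathcal P$.*

1. *Its pseudo-true parameter is unique and equals $\psi_P$, so the restriction $\gamma=\psi$ holds.*
2. *The restricted PVQMLE, with the recursion started at $\nu_1^*=1$, is strongly consistent and satisfies $\hat\psi_R-\hat\psi_M=O_p(1/T)$.*

*In a Markov model satisfying A1–A3, assumption A6 holds for $m_t(\psi)=\log f_\psi(Y_t|Y_{t-1})$, and then $\Sigma_R=J^{-1}$.*

Thus a restriction on a pseudo-true variance parameter can carry all the information in any smooth estimation criterion. Unlike (4), the pseudo-variance (6) need not be close to $\nu_t$.

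### 4.4 Integer-valued and double-bounded autoregressions

**Theorem 5.** *In Example 1, A1–A4 hold, and A5 holds if $a\ne1/2$ throughout $\Psi^+$. In Example 2, A1–A5 hold. In both examples $J_2\ne J$ at every $\psi_0$, and no valid specification with finite memory attains $J^{-1}$. In Example 2,*
$$
J_2^{-1}\succeq\frac{1-\omega-a}{2(1+\phi)(\omega+a)}\,J^{-1}. \tag{7}
$$

The factor in (7) diverges as $\omega+a\to0$. For small proportions, a pseudo-variance within one percent of the truth can therefore improve on every correctly specified valid PVQMLE by an arbitrarily large factor, in all directions at once.

## 5 Testing restrictions

Proposition 2 of Armillotta and Gorgi (2024) tests the restriction with a Wald statistic based on $\hat\gamma_1-g(\hat\psi)$, where $(\hat\psi,\hat\gamma)$ is the unrestricted estimator. Its covariance estimator uses the sample Hessian and the outer product of contemporaneous scores. This is appropriate under correct specification, but approximate correctness is not sufficient.

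**Corollary 2.** *Assume A1–A5 and $\Sigma_0\ne J^{-1}$ at $\psi_0$. Fix $\epsilon>0$ and a nominal level in $(0,1)$. Over valid specifications with accuracy $\epsilon$, the supremum of the limiting rejection probability of this test is one.*

The null hypothesis is true for all these specifications. A test that allows for a misspecified pseudo-variance should therefore use a long-run covariance estimator.

## 6 Conclusions

Correct specification of the variance confines the restricted PVQMLE to the two-moment bound. A relative error of size $\epsilon$ can remove this limit once its memory exceeds the order $\epsilon^{-2}$, and a recursive pseudo-variance attains the Cramér–Rao bound exactly. The same sensitivity means that a good variance fit guarantees neither efficient restricted estimation nor valid outer-product standard errors. We have not determined the exact trade-off outside the smooth class of Theorem 3.

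## Appendix A: Proofs of results

### A.1 Proofs

We use three elementary facts about $\|\cdot\|_{\rm lr}$. It equals the $L^2$ norm for martingale differences. It vanishes on constants and on differences $G_{t-1}-G_t$. Consequently, a sequence and any of its moving averages are at distance zero.

**Proof of Proposition 1.** We have
$$
\mathrm El_t(\psi,\gamma)=\mathrm El_t(\psi_0,\gamma)-\mathrm E\frac{[\lambda_t(\psi)-\lambda_t]^2}{2\nu_t^*(\gamma)},
$$
so $\theta_0$ is the unique maximizer. By Lemma 2 and compactness, it is continuous in $\psi_0$. Hence $g$ is continuous and the restricted parameter set is compact. Apply Lemma 2 and the implicit function theorem to $\mathrm E_{\psi_0}\partial l_t(\theta_0)=0$. This shows that $\theta_0$ is continuously differentiable in $\psi_0$, with
$$
\mathcal H\,\frac{\partial\theta_0}{\partial\psi_0'}=\langle\partial l(\theta_0),u\rangle. \tag{A.1}
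$$

The uniform ergodic theorem gives strong consistency and uniform convergence of the sample Hessian. Put $\vartheta=(\psi',\gamma_2')'$. Eventually the first-order condition is $\hat{\mathcal G}'\sum_t\partial l_t(\hat\theta)=0$, where $\hat{\mathcal G}\to\mathcal G$ and $\hat\theta-\theta_0=(\mathcal G+o(1))(\hat\vartheta-\vartheta_0)$. Expanding the score gives
$$
\sqrt T(\hat\vartheta-\vartheta_0)=(\mathcal G'\mathcal H\mathcal G)^{-1}\mathcal G'\,T^{-1/2}\sum_{t=1}^T\partial l_t(\theta_0)+o_p(1), \tag{A.2}
$$
and Lemma 1(a) gives the normal limit.

Validity implies $\partial\theta_0/\partial\psi_0'=\mathcal G\,\partial\vartheta_0/\partial\psi_0'$. The upper block of $\partial\vartheta_0/\partial\psi_0'$ is $I_p$. Thus (A.1) yields $\langle\varphi,u\rangle=I_p$, and (2) follows by expanding its right side. ∎

**Proof of Theorem 1.** Fix $a\in\mathbb R^p$. Since $a'\varphi_t$ is a linear combination of the coordinates of $\partial l_t(\theta_0)$,
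$$
a'\varphi_t=A_te_t+B_t(e_t^2-\nu_t^*),
$$
where $\nu_t^*=\nu_t^*(\gamma^*)$ and $A_t,B_t$ are functions of $Y_{t-1},\dots,Y_{t-1-N}$. Write $a'\varphi_t=X_t+Z_t$, with
$$
X_t=A_te_t+B_t(e_t^2-\nu_t),\qquad Z_t=B_t(\nu_t-\nu_t^*)=\mathrm E(a'\varphi_t|\mathcal F_{t-1}).
$$
Minimizing over $A_t$ and using A4 gives $\mathrm E(X_t^2|\mathcal F_{t-1})\ge\kappa B_t^2\nu_t^2$. Accuracy gives $Z_t^2\le\epsilon^2B_t^2\nu_t^2$. By Lemma 1(b), $\|Z\|_{\rm lr}\le\delta\|X_t\|_2$. Hence
$$
(a'\Sigma_Ra)^{1/2}\ge(1-\delta)\|X_t\|_2 .
$$
For $b=J_2^{-1}a$, Proposition 1 and the Cauchy–Schwarz inequality give
$$
a'J_2^{-1}a=\langle a'\varphi,b'u\rangle=\mathrm E(X_t\,b'u_t^{(2)})+\langle Z,b'u\rangle\le(1+\Lambda\delta)\|X_t\|_2\,(a'J_2^{-1}a)^{1/2}.
$$
The two displays imply the result. ∎

**Proof of Theorem 2.** Put $\tau=(\eta\sqrt N)^{-1}$. By the choice of $\epsilon_0$ and $C$, we may take $\eta$ and $\tau$ as small as needed. In particular, $N^{-1/2}=\tau\eta\le\min(\tau,\eta)$. All constants below are independent of $N$, $\eta$ and $\psi_0\in\Psi$. We write $O_q(b)$ for a variable whose $L^q$ norm is at most $C_qb$ for every finite $q$. Set
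$$
x_t(\gamma)=\chi(\bar\xi_t(\gamma)),\qquad h_t(\gamma)=\log\nu_t(\gamma),\qquad \ell_t(\gamma)=-\frac12h_t(\gamma)-\frac{e_t^2(\psi_0)}{2\nu_t(\gamma)},
$$
so that $l_t(\psi_0,\gamma)=\ell_t(\gamma+x_t(\gamma))$. Dots denote derivatives of $\ell_t$. Condition 1 of Definition 1 follows from A2, A3 and A5.

*Step 1: size of the displacement.* The function $\chi$ satisfies
$$
|\chi(x)|\le\min(|x|,\eta),\quad |\chi(x)-x|\le|x|^2/\eta,\quad |\partial\chi|\le C,\quad |\partial^2\chi|\le C/\eta .
$$
We have $\mathrm E_\psi\xi_t(\psi)=0$ for all $\psi$. Differentiating and using (3) gives $\mathrm E\,\partial\xi_t=-\mathrm E\xi_tu_t'=0$. With $z=|\gamma-\psi_0|$, Taylor's formula gives $|\mathrm E\xi_t(\gamma)|\le Cz^2$ and $|\mathrm E\,\partial\xi_t(\gamma)|\le Cz$. By Lemma 1(c),
$$
\bar\xi_t(\gamma),\ x_t(\gamma)=O_q(N^{-1/2}+z^2),\qquad \partial\bar\xi_t(\gamma),\ \partial x_t(\gamma)=O_q(N^{-1/2}+z). \tag{A.3}
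$$
Also, $\partial^2x_t(\gamma)=O_q\{1+(N^{-1/2}+z)^2/\eta\}$.

*Step 2: location of the pseudo-true value.* The pseudo-true values are the minimizers of
$$
Q(\gamma)=\tfrac12\mathrm E\big[Z_t(\gamma)+e^{-Z_t(\gamma)}-1\big],\qquad Z_t(\gamma)=h_t(\gamma+x_t(\gamma))-h_t(\psi_0).
$$
By A5, $Z_t$ is uniformly bounded. So $Q(\gamma)$ lies between two positive multiples of $\|Z_t(\gamma)\|_2^2$.

Moreover, $\|h_t(\gamma)-h_t(\psi_0)\|_2\ge c_1z$ for some $c_1>0$. For small $z$ this follows from Taylor's formula and the positive definiteness of $V$. For the remaining values it follows from A5, Lemma 2 and compactness.

A minimizer satisfies $Q(\gamma)\le Q(\psi_0)\le C/N$. Since $h_t$ is $\bar w$-Lipschitz, this implies
$$
z\le C\big(N^{-1/2}+\|x_t(\gamma)\|_2\big).
$$
The bound $|x_t|\le\eta$ first gives $z\le C\eta$. Then (A.3) gives $z\le CN^{-1/2}+C\eta z$. For small $\eta$, all minimizers therefore lie in a ball $z\le C_1N^{-1/2}$, which is interior to $\Gamma$.

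*Step 3: uniqueness.* On this ball, $x_t$ and $\partial x_t$ are $O_q(N^{-1/2})$, and $\partial^2x_t=O_q(1)$. The chain rule gives
$$
\partial_\gamma^2l_t(\psi_0,\gamma)=(I+\partial x_t)'\,\ddot\ell_t(\gamma+x_t)\,(I+\partial x_t)+\sum_{i=1}^p\dot\ell_{t,i}(\gamma+x_t)\,\partial^2x_{t,i}.
$$
Since $\mathrm E\ddot\ell_t=-V$, the first term has expectation $-V+O(N^{-1/2})$. The second has expectation $O(N^{-1/2})$, because $\partial^2x_t$ is $\mathcal F_{t-1}$-measurable and
$$
\mathrm E[\dot\ell_t(\gamma+x_t)|\mathcal F_{t-1}]=\tfrac12(e^{-Z_t(\gamma)}-1)\,w_t(\gamma+x_t)=O_q(N^{-1/2}).
$$
Thus $Q$ is strictly convex on the ball and $\gamma^*$ is unique. The mixed derivatives of $l_t$ at $\theta_0$ are predictable multiples of $e_t$, and $d_t=O_q(N^{-1/2})$. Hence
$$
\mathcal H=\mathrm{diag}(W^*,V^*),\qquad W^*=W+O(N^{-1/2}),\qquad V^*=V+O(N^{-1/2}).
$$
The specification is therefore valid.

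*Step 4: expansion of the variance score.* Put $\beta=\gamma^*-\psi_0$ and $\sigma_t=\partial_\gamma l_t(\theta_0)$. From now on, evaluate $x_t$ at $\gamma^*$ and $\bar\xi_t$ at $\psi_0$. By (A.3), $\bar\xi_t(\gamma^*)-\bar\xi_t=O_q(1/N)$. The bound on $\chi(x)-x$ then gives $x_t-\bar\xi_t=O_q(\tau N^{-1/2})$. Expanding $\sigma_t=(I+\partial x_t)'\dot\ell_t(\psi_0+\beta+x_t)$ yields
$$
\sigma_t=s_t^\nu+\ddot\ell_t\beta+\ddot\ell_t\bar\xi_t+(\partial x_t)'s_t^\nu+R_t,\qquad R_t=O_q(\tau N^{-1/2}). \tag{A.4}
$$
The remainder depends on $N+2$ consecutive observations, so $\|R\|_{\rm lr}=O(\tau)$ by Lemma 1(b). The term $\ddot\ell_t\beta$ depends on two observations, and $(\partial x_t)'s_t^\nu$ is a martingale difference. Both have long-run seminorm $O(N^{-1/2})$.

For the remaining term, use Lemma 1 to write $\ddot\ell_t+V=D_t+G_{t-1}-G_t$. Then
$$
\ddot\ell_t\bar\xi_t=-V\bar\xi_t+D_t\bar\xi_t+(G_{t-1}\bar\xi_t-G_t\bar\xi_{t+1})+\frac1NG_t(\xi_t-\xi_{t-N}). \tag{A.5}
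$$
The second term on the right is a martingale difference of size $O_q(N^{-1/2})$. The third telescopes. The fourth has long-run seminorm $O(N^{-1/2})$ by Lemma 1(b). Since $\|\bar\xi-\xi\|_{\rm lr}=0$ and $V\xi_t=cr_t$, we obtain
$$
\|\sigma-s^\nu+cr\|_{\rm lr}=O(\tau). \tag{A.6}
$$

*Step 5: accuracy.* Take expectations in (A.4) and (A.5), and use $\mathrm E\sigma_t=0$. This gives $\beta=O(\tau N^{-1/2})$. In particular $|\beta|\le\eta$, so $|\log(\nu_t^*/\nu_t)|\le2\bar w\eta=\epsilon/2$. For $\epsilon\le1$, this implies accuracy $\epsilon$. We also obtain
$$
d_t=-w_t'\bar\xi_t+O_q(\tau N^{-1/2}). \tag{A.7}
$$

*Step 6: the covariance.* Let $\dot g$ be the Jacobian of $g$. Equations (A.1), (A.6), (1) and (3) give $V^*\dot g=\langle\sigma,u\rangle=V+O(\tau)$. Therefore
$$
\dot g=I+O(\tau),\qquad \mathcal G'\mathcal H\mathcal G=W^*+\dot g'V^*\dot g=H+O(\tau). \tag{A.8}
$$
Now $\varphi_t=(\mathcal G'\mathcal H\mathcal G)^{-1}\{(1+d_t)s_t^\lambda+\dot g'\sigma_t\}$, and $d_ts_t^\lambda$ is a martingale difference of size $O_q(N^{-1/2})$. Since $s_t-cr_t=HJ^{-1}u_t+(1-c)r_t$,
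$$
\|\varphi-J^{-1}u-(1-c)H^{-1}r\|_{\rm lr}=O(\tau).
$$
By (2) and (3), the error in the stated covariance is $O(\tau)$, and it is $O(\tau^2)$ when $c=1$. ∎

**Proof of Theorem 3.** For a fully restricted specification,
$$
(\mathcal G'\mathcal H\mathcal G)\varphi_t=(1+d_t)\Big\{s_t^\lambda+\frac12\Big(\frac{e_t^2}{\nu_t}-1\Big)v_t\Big\}+\frac12d_tv_t .
$$
The first term is a martingale difference, and by Hölder's inequality it converges to $s_t$ in $L^2$. Lemma 1(b) gives $\|d(v-w)\|_{\rm lr}\to0$ and $\|dw\|_{\rm lr}=O(1)$. Consequently,
$$
\big\|H(\varphi-J^{-1}u)-r-\tfrac12dw\big\|_{\rm lr}\to0 .
$$
Put $\tilde w_t=(2V)^{-1/2}w_t$, so that $\mathrm E\tilde w_t\tilde w_t'=I$. Multiply by $\sqrt2\,V^{-1/2}$ and use (2), (3) and the triangle inequality. This gives
$$
|\Delta(\Sigma_R)-\Delta(\Sigma_0)|\le\|d\tilde w\|_{\rm lr}+o(1).
$$

Let $n=\lceil\sqrt N\rceil$ and $F_t=n^{-1}\sum_{i=0}^{n-1}d_{t-i}\tilde w_{t-i}$. Let $L_t$ be the largest eigenvalue of $n^{-1}\sum_{i=0}^{n-1}\tilde w_{t-i}\tilde w_{t-i}'$. Applying the Cauchy–Schwarz inequality in each direction gives $|F_t|^2\le L_t\,n^{-1}\sum_id_{t-i}^2$. Lemma 1(c) gives $\|L_t-1\|_2=O(n^{-1/2})$. Hence
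$$
\|F_t\|_2^2\le\|d_t\|_2^2+Cn^{-1/2}\|d_t\|_4^2=\|d_t\|_2^2+o(1/N).
$$
Since $F_t$ depends on $N+n$ consecutive observations, Lemma 1(b) yields
$$
\|d\tilde w\|_{\rm lr}=\|F\|_{\rm lr}\le\sqrt N\|d_t\|_2+o(1).
$$
This proves (5).

For specification (4), $v_t=\dot g'(I+\partial x_t)'w_t(\gamma^*+x_t)=w_t+O_q(\tau)$. Together with (A.7) and (A.8), this shows that it approaches the true variance smoothly.

Delete the $n$ most recent summands from $\sqrt N\bar\xi_t$. The change is $o(1)$ in $L^4$, and what remains is $\mathcal F_{t-n-1}$-measurable. By A1, $\mathrm E(w_tw_t'|\mathcal F_{t-n-1})\to2V$ in $L^2$. Since $\xi_t$ is a martingale difference, (A.7) and (3) give
$$
N\,\mathrm Ed_t^2\to2\,\mathrm{tr}(V\,\mathrm E\xi_t\xi_t')=c^2\Delta^2(\Sigma_0).
$$
Finally, Theorem 2 gives $\Delta(\Sigma_R)\to(1-c)\Delta(\Sigma_0)$ for $c\le1$. ∎

**Proof of Proposition 2.** We can write
$$
\varphi_t=\frac{A\,\partial\lambda_t}{\nu_t^*}e_t+B_t(e_t^2-\nu_t^*).
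$$
Here $A$ is the upper-left block of $(\mathcal G'\mathcal H\mathcal G)^{-1}$, which is invertible. The variables $\nu_t^*$ and $B_t$ depend on $Y_{t-1},\dots,Y_{t-1-N}$. By (2) and Lemma 1(a),
$$
\varphi_t-J^{-1}u_t=G_{t-1}-G_t,
$$
where $G_t$ depends on $Y_t,\dots,Y_{t-N}$. Since $f_{\psi_0}>0$, this holds almost everywhere for the product measure. By Fubini's theorem we may therefore vary the coordinates separately.

Suppose $N\ge1$ and change only $Y_{t-1-N}$. This leaves $u_t$, $G_t$, $\lambda_t$ and $\partial\lambda_t$ unchanged. The change in $G_{t-1}$ does not depend on $Y_t$. So the change in $\varphi_t$ is a polynomial of degree at most two in $e_t$ that is almost everywhere constant. By A4, its linear and quadratic coefficients vanish. As $A\,\partial\lambda_t\ne0$, neither $\nu_t^*$ nor $B_t$ depends on $Y_{t-1-N}$.

Repeating the argument reduces to $N=0$. Then $J^{-1}u(x,y)-G(y)$ is quadratic in $y$, and the claim follows by subtraction. ∎

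**Proof of Theorem 4.** By Leibniz's rule, $\|\cdot\|_*$ makes $C^2(\Psi)$ a Banach algebra. For $b_t=1/\nu_t^*$, recursion (6) reads $b_{t+1}=\Phi_t(b_t)$, where
$$
\Phi_t(b)=e^{-K-2U_t}\exp(2m_t+e_t^2b).
$$
On the unit ball, $\|\Phi_t(b)\|_*\le e^{-K-U_t}$, and the Lipschitz constant of $\Phi_t$ is at most $U_te^{-K-U_t}\le e^{-K}<1$. The backward iterates $\Phi_{t-1}\circ\dots\circ\Phi_{t-n}(1)$ therefore converge to the unique stationary solution in the ball. This solution is $\mathcal F_{t-1}$-measurable and satisfies
$$
0<1/\nu_{t+1}^*(\gamma)\le e^{-K},\qquad \|\log\nu_{t+1}^*\|_*\le K+3U_t .
$$
The same bounds hold for the recursion started at $\nu_1^*=1$.

For either version, (6) gives the identity
$$
l_t(\psi,\gamma)=m_t(\gamma)+\frac{e_t^2(\gamma)-e_t^2(\psi)}{2\nu_t^*(\gamma)}+\frac12\log\frac{\nu_{t+1}^*(\gamma)}{\nu_t^*(\gamma)}-\frac K2-U_t. \tag{A.9}
$$
For the stationary version, the logarithm has mean zero. Also,
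$$
\mathrm E_P[e_t^2(\gamma)-e_t^2(\psi_P)|\mathcal F_{t-1}]=[\lambda_t(\gamma)-\lambda_t(\psi_P)]^2 .
$$
It follows that
$$
\mathrm E_Pl_t(\psi_P,\gamma)-\mathrm E_Pl_t(\psi_P,\psi_P)\le-\big(c_0-\tfrac12e^{-K}C_0\big)|\gamma-\psi_P|^2,
$$
which proves the first claim.

For the initialized version with $\gamma=\psi$, identity (A.9) telescopes:
$$
\sum_{t=1}^Tl_t(\psi,\psi)=\sum_{t=1}^Tm_t(\psi)+\frac12\log\nu_{T+1}^*(\psi)+\text{a term free of }\psi .
$$
Since $U_T/T\to0$ a.s., the uniform ergodic theorem makes both estimators strongly consistent. By A6, $-\partial^2\mathrm E_Pm_t(\psi_P)\succeq2c_0I$. Hence eventually $-\sum_t\partial^2m_t\succeq c_0TI$ on a fixed ball around $\psi_P$. The two first-order conditions then give
$$
c_0T|\hat\psi_R-\hat\psi_M|\le\Big|\sum_t\partial m_t(\hat\psi_R)\Big|\le K+3U_T=O_p(1).
$$

For the log-likelihood, $\mathrm E[m_t(\psi_0)-m_t(\psi)]$ is jointly continuous by Lemma 2 and positive for $\psi\ne\psi_0$ by A3. At $\psi_0$ it has zero gradient and Hessian $J$, and its third derivatives are uniformly bounded. Compactness gives the lower bound in A6, and the other conditions follow from A2. The usual expansion of the likelihood score and Lemma 1(a) give the covariance $J^{-1}$. ∎

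**Proof of Theorem 5.** In both examples $\partial\lambda_t=(1,Y_{t-1})'$. Thus the mean identifies $\psi$ and $W$ is positive definite.

*Example 1.* The stationary law is Poisson with mean $\mu=\omega/(1-a)$, so $\pi_*$ can be the point mass at zero. The function $h_z(y)=e^{-\mu z}(1+z)^y$ satisfies $\mathrm E[h_z(Y_t)|Y_{t-1}]=h_{az}(Y_{t-1})$. Its Taylor coefficients in $z$ are the Charlier polynomials, which form a complete orthogonal system. They are therefore eigenfunctions with eigenvalues $a^k$. So A1 holds with $\rho=\max_{\Psi^+}a$.

The transition probability is
$$
f_\psi(y|x)=\sum_{k\le\min(x,y)}\binom xk a^k(1-a)^{x-k}\frac{e^{-\omega}\omega^{y-k}}{(y-k)!}.
$$
Each derivative of a summand, divided by that summand, is bounded by a polynomial in $x+y$. The term $k=0$ gives a polynomial bound on $|\log f_\psi|$. This proves A2. Termwise differentiation against the Poisson law gives the smoothness of $W,V,J$.

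The conditional cumulants are $O(1+x)$ and the variance is of exact order $1+x$. So kurtosis minus squared skewness tends to 3 as $x\to\infty$, uniformly in $\psi$. For each $x$ it is continuous in $\psi$, and it exceeds 1 because the law has more than two support points. This proves A4.

The vector $w_t=(1,(1-2a)Y_{t-1})'/\nu_t$ is bounded. If the convex set $\Psi^+$ avoids $a=1/2$, then $a(1-a)$ determines $a$ and $V$ is positive definite. This proves A5.

Finally, $f_\psi(y|1)/f_\psi(y|0)=1-a+ay/\omega$. The second coordinate of $u(1,y)-u(0,y)$ is therefore $(y-\omega)/\{\omega(1-a)+ay\}$. It is bounded and non-constant on the non-negative integers, so it is not a polynomial. Hence $J_2\ne J$, and Proposition 2 excludes attainment.

*Example 2.* The conditional mean stays in a compact subset of $(0,1)$. This gives A4, and it gives A2 with $M=C\{1+|\log y|+|\log(1-y)|\}$.

Let $\pi_*$ be uniform on $[1/4,3/4]$. The transition kernel $P_\psi$ satisfies $P_\psi(x,\cdot)\ge c_2\pi_*$ for some $c_2\in(0,1)$, and so $\pi_\psi\ge c_2\pi_*$. Shift $h$ by a constant so that $\int h\,d\pi_*=0$. The Cauchy–Schwarz inequality gives $(P_\psi h)^2\le(1-c_2)P_\psi h^2$. Hence $\mathrm{Var}(P_\psi h)\le(1-c_2)\mathrm{Var}\,h$, which proves A1.

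The kernel $R_\psi=P_\psi-c_2\pi_*$ has total variation operator norm $1-c_2$ and is smooth in $\psi$ in that norm. Thus $\pi_\psi=c_2\pi_*(I-R_\psi)^{-1}$ is smooth in total variation. The matrices $W,V,J$ are integrals against $\pi_\psi$ of functions with bounded parameter derivatives, so they are smooth.

Equal variance functions require $\tilde\lambda\equiv\lambda$ or $\tilde\lambda\equiv1-\lambda$. The second case is excluded because both slopes are positive. The formula $w_t=(1-2\lambda_t)\,\partial\lambda_t/\{\lambda_t(1-\lambda_t)\}$ gives the rest of A5.

The second coordinate of $u(x,y)-u(\tilde x,y)$ is $\phi(x-\tilde x)\log\{y/(1-y)\}$ plus a term free of $y$. Hence $J_2\ne J$, and Proposition 2 again excludes attainment.

It remains to prove (7). The conditional Fisher information for $\lambda$ is
$$
\phi^2\sum_{k\ge0}\big\{(\phi\lambda+k)^{-2}+(\phi-\phi\lambda+k)^{-2}\big\}\ge\lambda^{-2}.
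$$
The third and fourth central moments of the beta law satisfy
$$
\frac{\mu_3}{\nu}=\frac{2(1-2\lambda)}{\phi+2},\qquad \mu_4-\nu^2-\frac{\mu_3^2}{\nu}=\frac{2\nu\phi(1+\phi\lambda)(1+\phi-\phi\lambda)}{(\phi+1)(\phi+2)^2(\phi+3)}.
$$
The conditional variance of the projected score is therefore
$$
\frac1\nu+\frac{(d\nu/d\lambda-\mu_3/\nu)^2}{\mu_4-\nu^2-\mu_3^2/\nu}
=\frac1\nu\Big[1+\frac{(1-2\lambda)^2\phi(\phi+3)}{2(1+\phi)(1+\phi\lambda)(1+\phi-\phi\lambda)}\Big]\le\frac2\nu .
$$
The ratio of the two informations is at least $(1-\lambda)/\{2(1+\phi)\lambda\}$. Use $\lambda_t\le\omega+a$, multiply by $\partial\lambda_t\,\partial\lambda_t'$, take expectations and invert. ∎

**Proof of Corollary 2.** Use (4) with a fixed $c$ and a fixed accuracy no larger than $\min(\epsilon,\epsilon_0)$. Apply (A.2) without restrictions. Then $\hat\gamma-g(\hat\psi)$ has influence function
$$
\zeta_t=V^{*-1}\sigma_t-\dot g\,W^{*-1}(1+d_t)s_t^\lambda .
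$$
Its asymptotic covariance is $\langle\zeta,\zeta\rangle$, whereas the outer-product estimator converges to $\mathrm E\zeta_t\zeta_t'$.

Put $\zeta_t^0=V^{-1}s_t^\nu-W^{-1}s_t^\lambda$, which has a positive definite covariance by A4 and A5. As $N\to\infty$, (A.4), (A.6) and (A.8) give
$$
\|\zeta_t-\zeta_t^0\|_2\to0,\qquad \|\zeta-\zeta^0+cV^{-1}r\|_{\rm lr}\to0 .
$$
Since $\Sigma_0\ne J^{-1}$, there is $b$ with $\|b'V^{-1}r_t\|_2>0$. The Wald statistic is at least the squared $t$-ratio in direction $b$. As $T\to\infty$, that squared ratio converges in law to $\chi_1^2$ multiplied by $\|b'\zeta\|_{\rm lr}^2/\|b'\zeta_t\|_2^2$. This factor diverges when first $N\to\infty$ and then $c\to\infty$. ∎

### A.2 Technical lemmas

**Lemma 1.** *Assume A1, and let $F_t$ be a centred square-integrable function of $Y_{t-n},\dots,Y_t$.*

*(a) If $n\ge1$, then $F_t=D_t+G_{t-1}-G_t$, where $D_t$ is a stationary martingale difference and $G_t$ is a square-integrable function of $Y_{t-n+1},\dots,Y_t$. Moreover, $\langle F,F\rangle=\mathrm ED_tD_t'$, and $T^{-1/2}\sum_{t\le T}F_t$ is asymptotically normal with this covariance.*

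*(b) $\|F\|_{\rm lr}\le\{\sqrt n+(1-\rho)^{-1}\}\|F_t\|_2$.*

*(c) If $n=1$ and $2\le q<\infty$, then $\|D_t\|_q+\|G_t\|_q\le C_q\|F_t\|_q$ and $\|\sum_{t=1}^kF_t\|_q\le C_q\sqrt k\,\|F_t\|_q$.*

**Proof.** By the Markov property and A1, $\|\mathrm E(F_t|\mathcal F_{t-j})\|_2\le\rho^{j-n}\|F_t\|_2$ for $j\ge n$. In particular, the chain is ergodic. Set $G_t=\sum_{j\ge1}\mathrm E(F_{t+j}|\mathcal F_t)$ and $D_t=F_t+G_t-G_{t-1}$. Part (a) follows from the central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961).

For (b), write $F_t=\sum_{j\ge0}F_{t,j}$, where $F_{t,j}=\mathrm E(F_t|\mathcal F_{t-j})-\mathrm E(F_t|\mathcal F_{t-j-1})$. For each $j$ these variables are uncorrelated across $t$, so $\|F\|_{\rm lr}\le\sum_j\|F_{t,j}\|_2$. By orthogonality across $j$, the first $n$ terms sum to at most $\sqrt n\|F_t\|_2$. The others sum to at most $(1-\rho)^{-1}\|F_t\|_2$.

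For (c), the operator $h\mapsto\mathrm E[h(Y_j)|Y_0]-\mathrm Eh$ has norm at most $\rho^j$ on $L^2$ and at most 2 on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^q$ is at most $2\rho^{2j/q}$. This bounds $G_t$ and $D_t$, and Burkholder's inequality bounds the sum. ∎

**Lemma 2.** *Assume A1 and A2, and let $\mathcal U\subset\Psi^+$. Let $F(\theta)$ depend on finitely many observations and be continuous in $\theta$. Suppose it is bounded by a variable whose fourth moment is bounded over $\psi\in\mathcal U$. Then $\mathrm E_\psi F(\theta)$ is jointly continuous.*

*If $\mathcal U$ is open and $\partial F$ satisfies the same conditions, then $\mathrm E_\psi F(\theta)$ is continuously differentiable. Its partial derivatives in $\theta$ and $\psi$ are $\mathrm E_\psi\partial F$ and $\langle F,u\rangle$.*

**Proof.** Let $F$ depend on $Y_{-n},\dots,Y_0$. For $k>n$, let $\mathrm E_\psi^k$ refer to the chain started from $\pi_*$ at time $-k$. Then $\mathrm E_\psi^kX=\mathrm E_\psi[b_\psi(Y_{-k})X]$, where $b_\psi=d\pi_*/d\pi_\psi\le C$. For any function $X$ of $Y_{-j},\dots,Y_0$ with $j\le k$, A1 gives
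$$
|\mathrm E_\psi^kX-\mathrm E_\psi X|\le C\rho^{k-j}\|X\|_2 . \tag{A.10}
$$
The path density under $\mathrm E_\psi^k$ is a finite product of transition densities. Scheffé's lemma and uniform integrability show that $\mathrm E_\psi^kF(\theta)$ and $\mathrm E_\psi^k[F(\theta)u_t(\psi)']$ are jointly continuous. With (A.10), this proves the continuity claim. The derivative in $\theta$ follows by dominated convergence.

The fundamental theorem of calculus and Fubini's theorem give
$$
\frac{\partial}{\partial\psi'}\mathrm E_\psi^kF=\sum_{t=-k+1}^0\mathrm E_\psi^k(Fu_t').
$$
Since $u_t$ is a martingale difference, $F$ can be replaced by $F-\mathrm E_\psi F$ in each term. Conditioning on $\mathcal F_t$ then bounds the terms with $t\le-n$ by $C\rho^{|t|-n}$, uniformly in $k$, $\theta$ and $\psi$. By (A.10), each fixed term converges uniformly to $\mathrm E_\psi(Fu_t')$. The derivatives therefore converge uniformly to $\sum_{t\le0}\mathrm E_\psi(Fu_t')=\langle F,u\rangle$. ∎
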